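# The possible learning coefficients of a three layered neural network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aoyagi and Watanabe computed the learning coefficient $\lambda(p)$ of a tanh network with one input, $p$ hidden units, one output and true function zero. We determine exactly which sequences $\lambda(1),\lambda(2),\dots$ occur when tanh is replaced by an arbitrary odd continuous function. The input and the prior are uniform, and $-\lambda(p)$ is the abscissa of convergence of the zeta function, which is the maximum pole in the analytic case. The sequence $2\lambda(p)$ must extend to a nondecreasing concave function $g(q)\le q$ of a real width $q$. Moreover, if $2\lambda(p)$ has fractional part $\theta>0$, then $g$ must reach the next integer by width $p/\theta$. These conditions are also sufficient. Their necessity comes from a lower bound that holds for every bounded hidden unit and uses no resolution of singularities. This bound gives the exact coefficient of every odd $C^\infty$ activation, and tanh has the largest one. In every class of finite smoothness, linear growth in $p$ occurs arbitrarily close to tanh.

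## 1 Introduction

A layered neural network with redundant units is a non-regular statistical model. For analytic models, Watanabe [10] showed that the stochastic complexity grows like $\lambda\log n$, where $-\lambda$ is the maximum pole of the zeta function of the Kullback function. The number $\lambda$ is called the *learning coefficient*.

For a tanh network with one input, $p$ hidden units, one output and true function zero, Watanabe [11] proved $\lambda\le\sqrt p/2$. Aoyagi and Watanabe [3] then found the exact value by recursive blowing-up:

$$\lambda=\frac{p+i^2+i}{4i+2},\qquad i=\lfloor\sqrt p\rfloor. \tag{1}$$

Later work treats other singularities of Vandermonde matrix type [1, 2] and gives upper bounds for analytic activations and for several inputs [9, 12]. As noted in [12], the dependence of $\lambda$ on the size of the machine is not known in general.

Formula (1) has a distinctive shape. The function $2\lambda$ is concave in $p$, it has a corner whenever its value is an integer, and it grows like $\sqrt p$. We ask which of these features belong to tanh and which belong to every network. There are three obstacles:

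- without analyticity, resolution of singularities is not available,
- the hidden units may cluster anywhere, and on many scales at once,
- a single activation has to produce the prescribed value for all $p$ simultaneously.

Zeta functions of non-analytic functions can have singularities that are not poles [8]. We therefore define $\lambda$ by the abscissa of convergence. Throughout, there is one output and the true function is zero. We do not study the order of the pole.

In this paper we prove a lower bound for arbitrary bounded hidden units, and we construct activations which show that the resulting restrictions on $\lambda(p)$ are the only ones. The main step is an inequality comparing two scales (Lemma 2.3).

Several tools are classical. Small ball probabilities of sums of independent vectors were related to non-concentration near subspaces by Halász [6], using Fourier duality. We also use the maximal volume principle [5], the near independence of lacunary cosines [7], and the sublevel set estimate [4]. Our upper bounds for smooth activations are the scaling argument of [9, 11].

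There are two applications to learning theory. First, a coefficient computed or estimated at one width gives lower bounds at all larger widths. Second, a lower bound for a whole network can be obtained by studying one hidden unit. In particular, we get a short proof of (1) without blowing-up.

## 2 The zeta function of a three layered network with an arbitrary activation

Let $\sigma$ be an odd continuous function on $[-1,1]$. Let the input $x$ be uniform on $[-1,1]$, and consider the model

$$p(y|x,w)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac12(y-f(x,w))^2\Big),\qquad f(x,w)=\sum_{m=1}^p a_m\sigma(b_mx).$$

The true parameter is $w=0$, and the prior is uniform on $W=[-1,1]^{2p}$. By symmetry we may take $x$ and the $b_m$ uniform on $(0,1]$. The Kullback function is $K(w)=\|f\|^2/2$, with the norm of $L^2(0,1)$.

More generally, a *bounded hidden unit* is a bounded measurable map $b\mapsto\phi_b$ from a probability space $(\Omega,\rho)$ to a separable real Hilbert space $\mathcal H$. This allows several inputs, biases, and priors on $b$ without compact support. The model above has $\phi_b=\sigma(b\,\cdot)$.

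Put $f=\sum_{m=1}^p a_m\phi_{b_m}$, where the $a_m$ are uniform on $[-1,1]$, the $b_m$ have law $\rho$, and all are independent. Define

$$J_p(z)=\mathbb E\|f\|^{2z},\qquad \lambda(p)=\sup\{s\ge0:\ J_p(-s)<\infty\}.$$

For a function $F(\varepsilon)\ge0$, write $\operatorname{ord}F=\liminf_{\varepsilon\to0}\log F(\varepsilon)/\log\varepsilon$. Then

$$2\lambda(p)=\operatorname{ord}\,\mathbb P(\|f\|\le\varepsilon).$$

For $k\ge1$, we measure the concentration of one unit near linear subspaces $E\subset\mathcal H$ by

$$\omega_k(\varepsilon)=\sup_{\dim E<k}\rho\{b:\operatorname{dist}(\phi_b,E)\le\varepsilon\},\qquad t_k=\operatorname{ord}\omega_k .$$

Given $1\le d_1\le d_2\le\cdots\le\infty$, put $D_k=d_1+\dots+d_k$ and $D_0=0$. Let $G_d$ be the piecewise linear function

$$G_d(q)=k+\frac{q-D_k}{d_{k+1}}\qquad(D_k\le q<D_{k+1}),$$

where $1/\infty=0$. Formula (1) says that $2\lambda(p)=G_d(p)$ with $d_k=2k-1$.

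Call a function $g:[0,\infty)\to[0,\infty)$ *admissible* if it satisfies the following two conditions.

**(A1)** $g$ is nondecreasing and concave, and $g(q)\le q$.

**(A2)** If $p\ge1$ and $k\ge0$ are integers and $g(p)=k+\theta$ with $0<\theta<1$, then $g(p/\theta)\ge k+1$.

**Main Theorem**

1. *For every bounded hidden unit there is an admissible $g$ with $2\lambda(p)=g(p)$ for all $p\ge1$. If $1\le d_1\le d_2\le\cdots\le\infty$ and $t_k\ge1/d_k$ for all $k$, then $2\lambda(p)\ge G_d(p)$.*

2. *Conversely, for every admissible $g$ there is an odd continuous activation $\sigma$ with $2\lambda(p)=g(p)$ for all $p\ge1$. It can be chosen arbitrarily close to $\tanh$, uniformly on $[-1,1]$.*

3. *(a) Let $\sigma$ be odd and $C^\infty$. Let $d_1<d_2<\cdots$ be the degrees of its nonzero Taylor coefficients at $0$, continued by $\infty$ if there are finitely many. Then $2\lambda(p)=G_d(p)$. In particular, $\lambda(p)$ is at most the value (1).*

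   *(b) Let $r\ge1$ be an integer. Every odd $C^r$ activation satisfies $2\lambda(p)\le G_d(p)$ with $d_k=\min(2k-1,r)$. For every real $\alpha>r$ there are odd, strictly increasing activations, arbitrarily close to $\tanh$ in $C^r[-1,1]$, such that $2\lambda(p)=G_d(p)$ for all $p$, with $d_k=\min(2k-1,\alpha)$. For these, $\lambda(p)\sim p/(2\alpha)$.*

**Remark** Here are three consequences.

- For $1/2\le\gamma\le1$, some continuous activation has $2\lambda(p)=p^\gamma$ for all $p$. Indeed, $g(q)=\min(q,q^\gamma)$ satisfies (A2), because $(k+\theta)/(k+1)\ge\theta^{1/(k+1)}\ge\theta^\gamma$ for $k\ge1$.
- No bounded hidden unit has $2\lambda(p)=p^{1/3}$ for all $p$, although this sequence is concave. The value $2\lambda(4)=1.587\ldots$ forces $2\lambda(7)\ge2$.
- If $\lambda(p)$ is bounded, then $2\lambda(p)$ converges to an integer.

In Part 2 we do not claim that $-\lambda(p)$ is a pole. Its statistical meaning is given in Corollary 2.8.

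We first introduce an auxiliary function which makes sense for real widths. Below, $c$ and $C$ are positive constants whose values may change, and $\asymp$ means equality up to such factors.

Let $\xi$ be the centered Gaussian process on $\mathcal H$ with $\mathbb E\,\xi(\phi)\xi(\phi')=\langle\phi,\phi'\rangle$, in a jointly measurable version. Put

$$A_\varepsilon=\{b:|\xi(\phi_b)|\le\varepsilon\},\qquad V_\varepsilon=\rho(A_\varepsilon),\qquad M_q(\varepsilon)=\mathbb E\,V_\varepsilon^{\,q},\qquad M_0=1.$$

**Lemma 2.1** *Let $s_1^2\ge\dots\ge s_p^2$ be the eigenvalues of the Gram matrix of $\phi_1,\dots,\phi_p\in\mathcal H$, with $s_j\ge0$. With constants depending only on $p$,*

$$\mathbb P_a\Big(\Big\|\sum a_m\phi_m\Big\|\le\varepsilon\Big)\asymp\prod_{j=1}^p\min(1,\varepsilon/s_j)\asymp\mathbb P\big(\max_m|\xi(\phi_m)|\le\varepsilon\big).$$

**Proof** Compare cubes with balls and diagonalize the Gram matrix. Both probabilities become probabilities of events $\sum s_j^2z_j^2\le C\varepsilon^2$, where $z$ is uniform in a ball or standard Gaussian. Such an ellipsoid lies between two boxes with sides comparable to $\varepsilon/s_j$. ∎

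Integrating over $b_1,\dots,b_p$, we obtain

$$\mathbb P(\|f\|\le\varepsilon)\asymp M_p(\varepsilon). \tag{2}$$

**Lemma 2.2** *Let $\Omega'\subset\Omega$ be measurable. Suppose that, for each $j\le p$, the set $\{\phi_b:b\in\Omega'\}$ lies within distance $\delta_j$ of a subspace of dimension less than $j$. Then*

$$\mathbb P(\|f\|\le\varepsilon)\ge c_p\,\rho(\Omega')^p\prod_{j=1}^p\min(1,\varepsilon/\delta_j).$$

**Proof** If all $b_m$ lie in $\Omega'$, the minimax principle gives $s_j\le\sqrt p\,\delta_j$. Apply Lemma 2.1. ∎

### Proof of Main Theorem : Part 1

**Lemma 2.3** *Let $k\ge1$ be an integer, and let $q\ge k$ and $0\le q'<q$ be real. For $0<\varepsilon\le\eta\le1$,*

$$M_q(\varepsilon)\le C\Big(\frac\varepsilon\eta\Big)^kM_q\big((2k+1)\eta\big)+C\,\omega_k(\eta)^{q-q'}M_{q'}(\varepsilon),$$

*where $C$ depends only on $k$ and $q$.*

**Proof** Let $\mathcal E$ be the event $V_\varepsilon>2k(k+1)\omega_k(\eta)$. The contribution of its complement to $M_q(\varepsilon)$ is bounded by the second term. We show that the contribution of $\mathcal E$ is bounded by the first.

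Call $\mathbf b=(b_1,\dots,b_k)$ *separated* if each $\phi_{b_i}$ has distance more than $\eta$ from the span of the others. Let $R(\mathbf b)$ be the set of $b$ such that replacing any one $\phi_{b_i}$ by $\phi_b$ does not increase the volume $\|\phi_{b_1}\wedge\dots\wedge\phi_{b_k}\|$.

Fix $\xi$ in $\mathcal E$, and let $\nu$ be $\rho$ conditioned on $A_\varepsilon$. Among $k+1$ independent samples from $\nu$, some $k$ span the largest volume. By symmetry,

$$\int\nu(R(\mathbf b))\,d\nu^k(\mathbf b)\ge\frac1{k+1}.$$

The $\nu^k$-probability that $\mathbf b$ is not separated is at most $k\omega_k(\eta)/V_\varepsilon\le1/(2k+2)$. Hence the integral over separated $\mathbf b$ is at least $1/(2k+2)$. Since $0\le q-k\le q$, Jensen's inequality gives

$$\int_{\rm sep}\nu(R(\mathbf b))^{q-k}\,d\nu^k\ge\int_{\rm sep}\nu(R(\mathbf b))^{q}\,d\nu^k\ge(2k+2)^{-q}.$$

Let $B_\varepsilon(\mathbf b)$ be the event $\max_i|\xi(\phi_{b_i})|\le\varepsilon$. Multiplying the last inequality by $V_\varepsilon^q$, we get

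$$1_{\mathcal E}V_\varepsilon^q\le C\int_{\rm sep}1_{B_\varepsilon(\mathbf b)}\ \rho\big(A_\varepsilon\cap R(\mathbf b)\big)^{q-k}\,d\rho^k(\mathbf b). \tag{3}$$

Now fix a separated $\mathbf b$ and let $\xi$ be random. Write

$$\phi_b=\sum_{i=1}^kc_i(b)\phi_{b_i}+\phi_b^\perp,$$

with $\phi_b^\perp$ orthogonal to all $\phi_{b_i}$. Replacing $\phi_{b_i}$ by $\phi_b$ multiplies the volume by at least $|c_i(b)|$. Thus $|c_i(b)|\le1$ on $R(\mathbf b)$. The random variable

$$V'=\rho\{b\in R(\mathbf b):|\xi(\phi_b^\perp)|\le(k+1)\varepsilon\}$$

is independent of $(\xi(\phi_{b_i}))_{i\le k}$. By the triangle inequality,

$$\rho(A_\varepsilon\cap R(\mathbf b))\le V'\ \text{ on }B_\varepsilon(\mathbf b),\qquad V'\le V_{(2k+1)\eta}\ \text{ on }B_\eta(\mathbf b).$$

Separation gives $s_k\ge\eta/\sqrt k$. By Lemma 2.1, $\mathbb P(B_\varepsilon)\le C(\varepsilon/\eta)^k\,\mathbb P(B_\eta)$. So the expectation of the integrand in (3) is at most

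$$\mathbb P(B_\varepsilon)\,\mathbb E\,V'^{\,q-k}\le C(\varepsilon/\eta)^k\,\mathbb E\big[1_{B_\eta}V'^{\,q-k}\big]\le C(\varepsilon/\eta)^k\,\mathbb E\big[1_{B_\eta}V_{(2k+1)\eta}^{\,q-k}\big].$$

Finally, $\int1_{B_\eta(\mathbf b)}\,d\rho^k=V_\eta^k\le V_{(2k+1)\eta}^k$. This gives the first term. ∎

Put $g_0(q)=\operatorname{ord}M_q$. By (2), $g_0(p)=2\lambda(p)$. Taking all $|a_m|\le c\varepsilon$ shows that $g_0(p)\le p$.

The function $g_0$ is nonnegative and nondecreasing because $V_\varepsilon\le1$. It is concave because $\log M_q$ is convex in $q$ and a lower limit of concave functions is concave. Define

$$g(q)=q\,g_0(1)\quad(0\le q\le1),\qquad g(q)=g_0(q)\quad(q\ge1).$$

Then $g\le g_0$, and $g$ satisfies (A1).

Apply Lemma 2.3 with $\eta=\varepsilon^\tau$, where $0<\tau<1$. It gives

$$g(q)\ge\min\{(1-\tau)k+\tau g(q),\ \ g(q')+\tau(q-q')t_k\}.$$

If $g(q)<k$, the first entry is larger than $g(q)$, so the second is at most $g(q)$. Letting $\tau\to1$, we obtain

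$$g(q)\ge\min\{k,\ g(q')+(q-q')t_k\}\qquad(q\ge k,\ 0\le q'<q). \tag{4}$$

We now prove (A2). Suppose that $g(p)=k+\theta$ with $0<\theta<1$. Then $p\ge k+1$. Apply Lemma 2.2 to the units within $\varepsilon$ of a subspace of dimension at most $k$, with $\delta_j=C$ for $j\le k$ and $\delta_j=\varepsilon$ for $j>k$. We get

$$\mathbb P(\|f\|\le\varepsilon)\ge c\,\varepsilon^k\omega_{k+1}(\varepsilon)^p.$$

Hence $g(p)\le k+p\,t_{k+1}$, that is, $t_{k+1}\ge\theta/p$. Use (4) with $k+1$ in place of $k$, $q'=p$ and $q=p/\theta$. This yields

$$g(p/\theta)\ge\min\{k+1,\ k+\theta+(1-\theta)\}=k+1.$$

Finally, suppose that $t_k\ge1/d_k$ for all $k$. Since $D_k\ge k$, induction using (4) with $q'=D_{k-1}$ and $q=D_k$ gives $g(D_k)\ge k$ whenever $D_k<\infty$. Concavity and monotonicity give $g\ge G_d$. Part 1 follows.

### Proof of Main Theorem : Part 2

Let $g$ be admissible. Let $\mathcal L$ be the set of rational pairs $(\beta,\mu)$ such that $\beta\ge0$, $\mu>0$ and $\beta+\mu q\ge g(q)$ for all $q$. By (A1), $(0,1)\in\mathcal L$ and

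$$g(p)=\inf_{\mathcal L}(\beta+\mu p). \tag{5}$$

We shall realize each of these lines on its own range of scales near $x=0$. Condition (A2) enters only through the next lemma.

**Lemma 2.4** *For $(\beta,\mu)\in\mathcal L$, put $k=\lfloor\beta\rfloor$ and*

$$e_1=\dots=e_k=0,\qquad e_{k+1}=\frac{k+1-\beta}{\mu},\qquad e_j=\frac1\mu\quad(j\ge k+2).$$

*For an integer $p\ge1$, put $\kappa_j=\min\{1,\max(0,g(p)-j+1)\}$. Then*

$$\sum_{j=1}^p\kappa_j=g(p),\qquad\sum_{j=1}^p\kappa_je_j\le p.$$

**Proof** The equality holds because $g(p)\le p$. If $g(p)\le k$, the second sum is zero. If $g(p)\ge k+1$, it equals $(g(p)-\beta)/\mu\le p$. If $g(p)=k+\theta$ with $0<\theta<1$, it equals $\theta(k+1-\beta)/\mu$. This is at most $p$, since (A2) gives $k+1\le g(p/\theta)\le\beta+\mu p/\theta$. ∎

For integers $l,h\ge1$ and $y\in[0,1]$, put

$$\Gamma_{l,h}(y)=\big(\cos(2\pi2^{jh}y),\ \sin(2\pi2^{jh}y)\big)_{j=1}^l\in\mathbb R^{2l},\qquad\widetilde\Gamma_{l,h}(y)=\big(\Gamma_{l,h}(y),\,e^{-y/4},\,e^{-y/2}\big).$$

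**Lemma 2.5** *Let $y$ be uniform on $[0,1]$, and let $\delta\ge2^{-h}$.*

*(a) If $E\subset\mathbb R^{2l}$ is a subspace with $\dim E\le k\le l$, then $\mathbb P(\operatorname{dist}(\Gamma_{l,h}(y),E)\le\delta)\le C_l\,\delta^{l-k}$.*

*(b) If $z$ is a unit vector and $0<\kappa<1$, then $\mathbb P(|z\cdot\widetilde\Gamma_{l,h}(y)|\le\delta)\le C_{l,\kappa}\,\delta^\kappa$.*

**Proof** We may assume that $\delta$ is small. For $0\le j\le l$, let the first $h$ binary digits of $y_j$ be the digits of $y$ in places $jh+1,\dots,(j+1)h$, and continue with fresh random digits. The $y_j$ are independent and uniform, and $y_j$ is within $2^{-h}$ of the fractional part of $2^{jh}y$. After enlarging $\delta$ by a factor $C_l$, we may therefore use $y_0$ in the two exponentials and the angle $2\pi y_j$ in the $j$-th circle.

(a) The relevant bounded part of $E$ is covered by $C\delta^{-k}$ balls of radius $\delta$. A ball of radius $2\delta$ has probability at most $C\delta^l$.

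(b) The linear form is $\sum_{j=0}^lr_jF_j(y_j)$, with $r_j\ge0$ and $\sum r_j^2=1$. Here $F_0$ is a combination of $e^{-y/4}$ and $e^{-y/2}$ with a unit coefficient vector, and the other $F_j$ are shifts of $\cos2\pi y$.

The Wronskians of these two pairs of functions, and of their derivatives, do not vanish. So, uniformly,

$$|F_j|+|F_j'|\ge c,\qquad |F_j'|+|F_j''|\ge c.$$

Also, $F_j$ and $F_j'$ have boundedly many intervals of monotonicity. The first inequality shows that the density of $F_j(y_j)$ is bounded on $[-c/2,c/2]$. The second shows that this density is bounded in $L^s$ for each $1<s<2$, because the integral of its $s$-th power is at most $C\int|F_j'|^{1-s}dy$.

Suppose that all but one of the $r_j$ are below a sufficiently small constant $c_l$. Condition on the small terms. The event confines the remaining $F_j(y_j)$ to an interval of length $O(\delta)$ inside $[-c/2,c/2]$, so it has probability $O(\delta)$.

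Otherwise two of the $r_j$ are at least $c_l$. By Young's convolution inequality, the sum has a density bounded in $L^s$ for every finite $s$. Hölder's inequality completes the proof. ∎

**The activation.** Choose a sequence $(\beta_i,\mu_i)_{i\ge1}$ in $\mathcal L$ in which every element occurs infinitely often, and such that $\beta_i\le i$ and $1/\mu_i\le i$. This is possible by inserting copies of $(0,1)$. Choose an integer $U_1\ge16$ and put $U_{i+1}=U_i^2$.

When $i$ is fixed, we write $U=U_i$ and take $k,e_j$ from Lemma 2.4 for $(\beta,\mu)=(\beta_i,\mu_i)$. We also put

$$L=U/\mu,\qquad l=\lfloor k/2\rfloor,\qquad h=3iU.$$

Note that $L\le iU$ and $2^{-h}\le e^{-2L}$. Define

$$\begin{aligned}S_i(u)={}&\sum_{j=1}^l\cos(2\pi2^{jh}u)+(k-2l)\,e^{-(u-U)/4}\\&+e^{-Ue_{k+1}}\,e^{-(u-U)/2}\\&+e^{-L}\sum_{j\ge1}2^{-\sqrt j}\cos(2\pi2^ju).\end{aligned} \tag{6}$$

Let $\chi_i$ equal $1$ on $[U_i+1,U_{i+1}-1]$, vanish outside $(U_i,U_{i+1})$, and be linear on the two remaining intervals. Put

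$$\sigma(e^{-u})=S(u)=\begin{cases}\tanh(e^{-u})-\tanh(e^{-U_1})&(0\le u\le U_1),\\[2pt] \sum_ie^{-\sqrt{U_i}}\chi_i(u)S_i(u)&(u\ge U_1),\end{cases}$$

and extend $\sigma$ as an odd function. Since $|S_i|\le i+C$ on $[U_i,\infty)$, the function $\sigma$ is continuous. It tends uniformly to $\tanh$ as $U_1\to\infty$.

From now on $U_1$ is fixed. In the coordinates $b=e^{-u}$ and $x=e^{-v}$ we have

$$\phi_u(v)=S(u+v),\qquad\mathcal H=L^2([0,\infty),e^{-v}dv),\qquad d\rho=e^{-u}du.$$

Constants may depend on $U_1$, $p$ and the exponents $\kappa,\tau$, but not on $i$.

**The upper bound.** Let $\Omega'=[U+1,U+2]$, so that $\rho(\Omega')\ge ce^{-U}$. For $u\in\Omega'$, the functions $\phi_u$ and $e^{-\sqrt U}S_i(u+\cdot)$ agree for $v\le U^2-U-3$. Their distance is therefore at most $Ce^{-(U^2-U)/2}\le Ce^{-L}$.

The translates of the first line of (6) span a space of dimension at most $k$. The second line adds one dimension, and the third line is $O(e^{-L})$. So Lemma 2.2 applies with $\delta_j=Ce^{-Ue_j}$. At $\varepsilon=e^{-L}$ it gives

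$$\mathbb P(\|f\|\le\varepsilon)\ge c\,e^{-pU}\varepsilon^{k+1}e^{Ue_{k+1}}=c\,\varepsilon^{\beta+\mu p}.$$

Each pair $(\beta,\mu)$ occurs with arbitrarily large $U$. By (5), $2\lambda(p)\le g(p)$.

**The lower bound.** Partition $[0,\infty)$ into $\Omega_1=[0,U_2-4)$ and $\Omega_i=[U_i-4,U_{i+1}-4)$ for $i\ge2$.

**Lemma 2.6** *If $1\le j\le p$, $\dim E<j$ and $0\le\kappa<1$, then, uniformly in $i$ and $E$,*

$$\int_{\Omega_i}\operatorname{dist}(\phi_u,E)^{-\kappa}\,d\rho(u)\le C\exp\big(-U+\sqrt U+\kappa e_jU\big).$$

**Proof** Take an integer $N$ with $[N,N+1)\subset\Omega_i$, and let $u=N+y$ with $y$ uniform on $[0,1)$. Put

$$N'=\max(N,U+1),\qquad B=e^{-\sqrt U-(N'-U)/2}.$$

The difference $N'-N$ is bounded, and

$$\phi_u(N'-N+v)=e^{-\sqrt U}S_i(N'+y+v)\qquad(0\le v\le2).$$

The right side has the form $F(v)=P(v)+c_1e^{-v/4}+c_2e^{-v/2}$, with $P$ of period one. The difference $F(v+1)-F(v)$ determines $c_1$ and $c_2$. Hence

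$$|c_1|+|c_2|+\|P\|_{L^2[0,1]}\le C\|F\|_{L^2[0,2]}.$$

So $c_1$, $c_2$ and the Fourier coefficients of $P$ extend to linear functionals on $\mathcal H$ of norm at most $C$. We use them in two ways.

First, take any integer $h'\ge1$ and the frequencies $2^{h'},2^{2h'},\dots,2^{(p+2)h'}$. Their Fourier coefficients give a linear map sending $\phi_u$ to $\Gamma_{p+2,h'}(y)$, of norm at most $CB^{-1}e^L2^{\sqrt{(p+2)h'}}$. The image of $E$ has dimension at most $p-1$. By Lemma 2.5(a),

$$\mathbb P\Big(\operatorname{dist}(\phi_u,E)\le Be^{-L}2^{-h'-\sqrt{(p+2)h'}}\Big)\le C2^{-3h'}.$$

Since $h'$ is arbitrary,

$$\mathbb P\big(\operatorname{dist}(\phi_u,E)\le Be^{-L}\delta\big)\le C\delta^2\qquad(\delta>0). \tag{7}$$

We claim that, for every $0<\kappa'<1$,

$$\mathbb P\big(\operatorname{dist}(\phi_u,E)\le Be^{-Ue_j}\delta\big)\le C\delta^{\kappa'}\qquad(0<\delta\le1). \tag{8}$$

For $j\ge k+2$ this follows from (7), since $Ue_j=L$. It also follows from (7) when $\delta<2^{-h}$, because then $e^{-Ue_j}\delta\le e^{-L}\delta^{1/2}$.

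It remains to treat $j\le k+1$ and $\delta\ge2^{-h}$, and here we use the functionals a second time. The first two lines of (6) supply $k+1$ functions of $y$. In order, they are the $2l$ circle coordinates, then $e^{-y/4}$ if $k$ is odd, and then $e^{-y/2}$. The first $k$ carry factors at least $B$, and the last carries the factor $Be^{-Ue_{k+1}}$.

Keeping the first $j$ of them, we get a linear map $T:\mathcal H\to\mathbb R^j$ of norm at most $CB^{-1}e^{Ue_j}$, such that $T\phi_u$ consists of $j$ distinct coordinates of $\widetilde\Gamma_{p,h}(y)$. Apply Lemma 2.5(b) to a unit vector orthogonal to $TE$. This proves (8).

Taking $\kappa'>\kappa$ in (8), we find

$$\int_N^{N+1}\operatorname{dist}(\phi_u,E)^{-\kappa}du\le CB^{-1}e^{\kappa e_jU}.$$

Multiply by $e^{-N}$ and sum over $N$, using $\sum_Ne^{-N+(N'-U)/2}\le Ce^{-U}$. ∎

Fix $p$ and $0<\tau<1$, and take $\kappa_j$ from Lemma 2.4. Let $\Delta_j$ be the distance from $\phi_{u_j}$ to the span of $\phi_{u_1},\dots,\phi_{u_{j-1}}$. It is positive almost surely, by Lemma 2.6.

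The $j$-th Gram–Schmidt coordinate $f_j$ of $f$ equals $a_j\Delta_j$ plus a combination of $a_{j+1},\dots,a_p$. We have $\|f\|^{-\tau g(p)}\le\prod_j|f_j|^{-\tau\kappa_j}$, and each $\tau\kappa_j<1$. Integrating over $a_1,a_2,\dots,a_p$ in this order gives

$$\mathbb E_a\|f\|^{-\tau g(p)}\le C\prod_{j=1}^p\Delta_j^{-\tau\kappa_j}.$$

Next integrate over $u_p,\dots,u_1\in\Omega_i$, using Lemmas 2.6 and 2.4. By Markov's inequality,

$$\mathbb P\big(\|f\|\le\varepsilon,\ u_1,\dots,u_p\in\Omega_i\big)\le C\varepsilon^{\tau g(p)}\exp\big(-p(1-\tau)U_i+p\sqrt{U_i}\big).$$

By Lemma 2.1, the left side is comparable to $\mathbb E\,\rho(A_\varepsilon\cap\Omega_i)^p$. Minkowski's inequality now accounts for units lying in different $\Omega_i$:

$$M_p(\varepsilon)^{1/p}\le\sum_i\big(\mathbb E\,\rho(A_\varepsilon\cap\Omega_i)^p\big)^{1/p}\le C\varepsilon^{\tau g(p)/p}\sum_ie^{-(1-\tau)U_i+\sqrt{U_i}}.$$

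The series converges, so $2\lambda(p)\ge\tau g(p)$. Letting $\tau\to1$ proves Part 2.

### Proof of Main Theorem : Part 3

We return to the variables $b,x\in(0,1]$.

**Lemma 2.7** *Let $1\le d_1<\dots<d_k$ be integers. If $\sigma\in C^{d_k}$ and $\sigma^{(d_j)}(0)\ne0$ for all $j\le k$, then $t_k\ge1/d_k$.*

**Proof** For every $b\in[0,1]$,

$$\partial_b^{d_j}\phi_b(x)=x^{d_j}\sigma^{(d_j)}(bx)=x^{d_j}\big(\sigma^{(d_j)}(0)+o(1)\big)\qquad(x\to0).$$

These $k$ vectors are therefore linearly independent. By compactness, their smallest singular value is bounded below uniformly in $b$.

Hence, for every $b_0$ and every $E$ with $\dim E<k$, there are an index $j$ and a unit vector $z\perp E$ such that $F(b)=\langle z,\phi_b\rangle$ satisfies $|F^{(d_j)}(b_0)|\ge2c$. By uniform continuity, $|F^{(d_j)}|\ge c$ on an interval around $b_0$ whose length does not depend on $b_0$ or $E$.

The sublevel set estimate [4] states that if $|F^{(d)}|\ge c$ on an interval, then the set $\{|F|\le\varepsilon\}$ in that interval has measure at most $C_d(\varepsilon/c)^{1/d}$. Since $|F(b)|\le\operatorname{dist}(\phi_b,E)$, a finite cover of $[0,1]$ gives $\omega_k(\varepsilon)\le C\varepsilon^{1/d_k}$. ∎

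For the examples in (b), let $Q$ be a Taylor polynomial of $\tanh$ of degree greater than $\alpha$. For $\eta>0$ and $x>0$ put

$$\sigma(x)=Q(x)+\eta\,x^\alpha\sum_{j\ge1}2^{-\alpha j}\cos(2\pi2^j\log x), \tag{9}$$

and extend $\sigma$ as an odd function. The second term is $C^s$ for every integer $s<\alpha$, and its derivatives of these orders vanish at $0$. The Taylor series of $\tanh$ has radius $\pi/2>1$. So, for $\deg Q$ large and $\eta$ small, $\sigma$ is as close to $\tanh$ in $C^r[-1,1]$ as we wish. It is then strictly increasing.

**The upper bounds.** Take any of the three sequences $d$ in Part 3. In (a), temporarily replace infinite entries by a large finite number. By Taylor's theorem, the units with $0<b\le\delta$ lie within $C\delta^{d_j}$ of a span of fewer than $j$ monomials. Lemma 2.2 with $\varepsilon=\delta^{d_{k+1}}$ gives

$$\mathbb P(\|f\|\le\varepsilon)\ge c\,\varepsilon^{\,k+(p-D_k)/d_{k+1}}\qquad\text{for all small }\varepsilon. \tag{10}$$

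Choose $k$ with $D_k\le p<D_{k+1}$, and let any replaced entries tend to infinity. This gives $2\lambda(p)\le G_d(p)$.

**The lower bounds.** In (a), Lemma 2.7 and Part 1 give $2\lambda(p)\ge G_d(p)$. Oddness implies $d_k\ge2k-1$, with equality for $\tanh$. This proves (a) and recovers (1).

For the activation (9), Lemma 2.7 gives $t_k\ge1/(2k-1)$ whenever $2k-1<\alpha$. By Part 1, it remains to show that $t_k\ge1/\alpha$ for all $k$.

Given $E$ with $\dim E<k$, enlarge it by all polynomials of degree at most $\deg Q$. Its dimension is then at most $k'=k+\deg Q$, and the term $Q(bx)$ no longer affects the distance. Write $b=e^{-N-y}$ and $x=e^{-v}$, with $N\ge0$ an integer and $y\in[0,1)$.

Divide the second term of $\sigma(bx)$ by $\eta b^\alpha x^\alpha$, and take its Fourier coefficients on $0\le v\le1$ at the frequencies $2^h,\dots,2^{lh}$, where $l>k'$. They are the coordinates of $\Gamma_{l,h}(y)$, multiplied by factors of size at least $2^{-\alpha lh}$. Lemma 2.5(a) gives, for all $h\ge1$,

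$$\mathbb P_y\big(\operatorname{dist}(\phi_b,E)\le e^{-\alpha N}2^{-(\alpha l+1)h}\big)\le C2^{-(l-k')h}.$$

Put $t=(l-k')/(\alpha l+1)$, so that $\alpha t<1$. Then

$$\omega_k(\varepsilon)\le C\sum_{N\ge0}e^{-N}(\varepsilon e^{\alpha N})^t\le C\varepsilon^t.$$

Letting $l\to\infty$ gives $t_k\ge1/\alpha$. The Main Theorem is proved. ∎

**Remark** The upper bounds in Parts 2 and 3 use only arbitrarily small $b_m$, and $f$ is homogeneous in $a$. So these parts remain true for every bounded prior density on $W$ that is bounded below near $0$.

Finally we relate $\lambda(p)$ to the stochastic complexity of $n$ independent samples $(X_i,Y_i)$ from the true distribution. Put

$$F_n=-\log Z_n,\qquad Z_n=4^{-p}\int_W\Lambda_n(w)\,dw,\qquad\Lambda_n(w)=\prod_{i=1}^n\frac{p(Y_i|X_i,w)}{p(Y_i|X_i,0)}.$$

**Corollary 2.8** *Fix $p$. The activations constructed in Part 2 satisfy*

$$\liminf_{n\to\infty}\frac{\mathbb EF_n}{\log n}=\lambda(p).$$

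*For odd $C^\infty$ activations and for the activations (9), the same holds with $\lim$ in place of $\liminf$.*

**Proof** By Jensen's inequality,

$$\mathbb EF_n\le-\log\mathbb E_we^{-nK(w)}\le1-\log\mathbb P_w(K\le1/n).$$

This gives the upper bounds. For the full limits we use (10).

For the lower bound, we first check that the networks have $\delta$-nets in the uniform norm of size $\exp O(\log^3(1/\delta))$. This is clear when $\sigma\in C^1$. In Part 2, discard the terms $S_i$ with $\sqrt{U_i}>2\log(1/\delta)$, and truncate the series in (6) at $j=C\log^2(1/\delta)$. This changes $S$ by $O(\delta)$. The resulting function is supported in $u\le C\log^4(1/\delta)$ and has Lipschitz constant $\exp O(\log^3(1/\delta))$. A grid in the $a_m$ and $u_m$ gives the net.

Fix $0<\tau<1$. The part of $Z_n$ over $\{K\le n^{-\tau}\}$ has expectation at most $n^{-\tau\lambda(p)+o(1)}$. The remaining part is at most

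$$\exp\Big(C+\frac1n\sum_i|Y_i|\Big)\max\Lambda_n,$$

where the maximum is over a $1/n$-net of $\{K>n^{-\tau}\}$. At each point of this net,

$$\mathbb E\Lambda_n^{1/2}=\big(\mathbb Ee^{-f(X,w)^2/8}\big)^n\le\exp(-cn^{1-\tau}).$$

A union bound and Markov's inequality show that $Z_n\le n^{-\tau\lambda(p)+o(1)}$ with probability tending to one. Also $\mathbb E\max(\log Z_n,0)\le\mathbb EZ_n=1$. Hence $\mathbb EF_n\ge(\tau\lambda(p)-o(1))\log n$. Let $\tau\to1$. ∎
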